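\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}

\title{\textbf{Randomized Adaptive Gradient Descent without Convexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent can adapt to the local smoothness of a nonconvex function from gradients alone, if each step stops at a random point. Let $f$ be twice continuously differentiable and bounded below, with Hessian bounded above on a set $\{f\le F\}$, where $F$ exceeds the initial value. Let $L(t)\ge 0$ bound the Hessian on the level $f=t$. We give a stepsize rule that, with high probability, reaches gradient norm $\e$ in $\widetilde{\cO}\bigl(1+\e^{-2}\int_{\inf f}^{F}L(t)\,dt\bigr)$ iterations. The largest curvature enters only through logarithms. The rule uses one gradient per iteration, never evaluates $f$ and never rejects a step. Its inputs are an iteration budget, a confidence level and a sufficiently small first step. Randomness cannot be removed. Consider the normalized class in which $n$ bounds both the integral and the logarithm of $F-\inf f$. There our rule needs $\cO(n^3\log^2 n)$ gradients, while the best deterministic gradient-only method needs $n^{(1+o(1))\log_2 n}$.
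\end{abstract}

\section{Introduction}

A method that chooses its own steps ought to slow down only where the objective is sharply curved. Malitsky and Mishchenko~\cite{MM20} showed that for convex functions this requires nothing beyond the gradients that are computed anyway. The first open problem on their list was the nonconvex case, for which they knew no general method that avoids the descent lemma. This paper studies what kind of adaptivity survives without convexity.

We are given a smooth function $f\colon\R^d\to\R$ with $f_*=\inf f>-\infty$, and we look for a point with
\[
\n{\nabla f(x)}\le\e .
\]
Gradient descent (GD) is the iteration $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$. If $\nabla f$ is $L$-Lipschitz, the choice $\lambda_k=1/L$ succeeds within
\begin{equation}\label{eq:classic}
\cO\bigl(1+L\,(f(x^0)-f_*)/\e^2\bigr)
\end{equation}
iterations. In high dimension no method, even a randomized one with access to function values, has a better worst case~\cite{CDHS20}. The adaptive method of~\cite{MM20}, AdGD, replaces $1/L$ by
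\begin{equation}\label{eq:adgd}
\lambda_k=\min\Bigl\{\sqrt{1+\tfrac{\lambda_{k-1}}{\lambda_{k-2}}}\,\lambda_{k-1},\ \frac{\n{x^k-x^{k-1}}}{2\n{\nabla f(x^k)-\nabla f(x^{k-1})}}\Bigr\}.
\end{equation}
The first term limits growth and the second follows the observed curvature.

A nonconvex counterpart faces three difficulties.
\begin{enumerate}
\itemsep0em
\item The gradients at the two ends of a step do not tell whether $f$ went up or down.
\item If $f$ is well behaved only on a sublevel set, the method must stay there without seeing $f$.
\item Sharp and flat regions may alternate many times, so the step must be able to recover after each reduction.
\end{enumerate}

\subsection{Related work}

The oldest remedy is line search~\cite{Armijo66}, which removes the first two difficulties by evaluating $f$. Auto-conditioned methods for nonconvex problems~\cite{LLX24} avoid backtracking, but they also estimate curvature from function values.

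The rule~\eqref{eq:adgd} has been sharpened and extended to composite convex problems~\cite{MM24,LTSP24}. Without convexity it can diverge. Varner and Patel~\cite{VP24} construct such examples for many methods that do not evaluate the objective.

AdaGrad-type steps~\cite{WWB19} use only gradients and converge on nonconvex problems with a Lipschitz gradient, but they never increase. Searching over constant steps recovers the tuned rates up to logarithms, also for stochastic gradients~\cite{KJ24,AK24,Zhao26}. The benchmark there is still~\eqref{eq:classic}, with the worst smoothness constant.

Another line of work lets the Hessian grow in a prescribed way with the gradient norm~\cite{ZHSJ20,Li23} or with the function value~\cite{VSB26}. We also index smoothness by the value of $f$. Our profile, however, is unknown and arbitrary. In particular it need not be monotone.

The gradient at a random point of a segment gives an unbiased estimate of the change of $f$ along it. We take this idea from nonsmooth optimization~\cite{ZLJSJ20,CMO23}. The closest algorithm to ours is that of Jiang, Kavis and Mokhtari~\cite{JKM25}, who combine the same idea with online learning of the stepsize. Their rate involves the time average of the observed Lipschitz estimates. It is proved for a globally Lipschitz gradient and includes a regret term that grows linearly with the largest estimate.

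Randomness is known to help \emph{gradient-only} methods, meaning those that see $\nabla f$ but not $f$. For a known $L$ and $d=1$ it lowers the complexity from $\e^{-2}$ to $\e^{-1}$~\cite{CBS23}. For nonsmooth functions, deterministic gradient-only methods have no finite guarantee~\cite{JKLSZ23}. Our lower bound starts, as in~\cite{CBS23}, from an oracle that always returns the same slope.

\paragraph{Contribution.}
We replace the product $L\,(f(x^0)-f_*)$ in~\eqref{eq:classic} by the integral of the smoothness over the levels of $f$, at the cost of logarithmic factors (Theorem~\ref{th:main}). This holds for $C^2$ functions that are bounded below and whose Hessian is bounded above on a sublevel set slightly larger than the initial one. The method is plain GD with a randomized stepsize. It needs the iteration budget and a small enough first step, but no smoothness constant. We know of no earlier gradient-only method with such a guarantee. It extends to stochastic gradients with a known variance bound (Corollary~\ref{cor:stoch}).

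We then show that no deterministic gradient-only method, whether or not it is a form of GD, has complexity polynomial in the quantities that appear in our bound. The deterministic complexity is quasi-polynomial, and we determine the leading constant in its exponent (Theorem~\ref{th:det}).

\paragraph{Discussion.}
It is instructive to see how~\eqref{eq:adgd} fails. Run it on $-x$ from $x^0=0$, so that the steps grow geometrically. Let $Q$ consist of the iterates and the half-line $(-\infty,0]$, and put $f'(x)=-1+\operatorname{dist}(x,Q)$. Across a gap of length $h$ this function changes by $h^2/4-h$ and dips by at most $1$. Thus $f$ is coercive and $f'$ is $1$-Lipschitz. Yet AdGD sees the slope $-1$ forever, because all the climbs are hidden between its iterates.

A random stopping point makes climbs visible, but only in proportion to their width. A climb $a$ times steeper than the descent can cancel a whole step and be noticed with probability about $1/a$. We therefore do not try to prevent such climbs. Building up that slope uses about $a^2\e^2$ of the integral of the smoothness, and we arrange that this amount pays for the work the climb can undo.

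\section{Main part}

\subsection{Smoothness of $f$, level by level}

\begin{assumption}\label{as}
The function $f$ is $C^2$ and bounded below. There are numbers $F>f(x^0)$ and $L_{\max}>0$ and a Borel function $L\colon[f_*,F]\to[0,L_{\max}]$ such that
\[
\nabla^2f(x)\preceq L(f(x))\,I\qquad\text{for all }x\in\Omega=\{f\le F\}.
\]
\end{assumption}

We write
\[
\Delta=F-f_*,\qquad \mu(J)=\int_{J\cap[f_*,F]}L(t)\,dt,\qquad \cL=\mu(\R).
\]
Every coercive $C^2$ function satisfies the assumption, for every $F>f(x^0)$. Negative curvature is not restricted, and neither is the Hessian outside $\Omega$.

We always have $\cL\le L_{\max}\Delta$, and the gap can be exponential. Take a smoothed residual norm $f=\sqrt{\nu^2+\n{h}^2}$, where the map $h$ has first and second derivatives bounded by $c_1$ and $c_2$. Then $L(t)=c_1^2/t+c_2$ is admissible, so $\cL\le c_1^2\ln(F/\nu)+c_2F$. The curvature at a zero of $h$, in contrast, can be as large as $c_1^2/\nu$.

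The quantity $\cL/\e^2$ is a natural target. Imagine an ideal method that follows $-\nabla f(x^k)$ until the slope has halved for the first time. By Lemma~\ref{lem:slope}(b) below, each such step with $\n{\nabla f(x^k)}>\e$ crosses new levels of $\mu$-measure at least $\frac38\e^2$. So there are at most $\frac83\cL/\e^2$ of them. Of course, finitely many gradients cannot certify that a point is the first of its kind.

Algorithm~\ref{alg} controls $\delta_k$, the decrease that the linear model predicts for a full step. The update has the form of Polyak's step~\cite{Polyak69} with $\delta_k$ in place of $f(x^k)-f_*$. We use the notation
\[
S(p,q)=\sum_{p\le k<q}\delta_k,\qquad W(p,q)=\sum_{p\le k<q}a_k,\qquad [z]_+=\max\{z,0\}.
\]
A fraction with denominator $W=0$ equals $+\infty$, and the method stops if $g^k=0$.

\begin{algorithm}[t]
\caption{Randomized adaptive gradient descent}\label{alg}
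\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^d$, $\delta_0>0$, budget $T$, failure probability $\eta\in(0,1)$
\STATE $\Lambda=\ln\frac{10T^2}{\eta}$, \ $\theta=\frac1{64\Lambda}$, \ $\beta=\frac1{256\Lambda\sqrt T}$, \ $g^0=\nabla f(x^0)$
\FOR{$k=0,\dots,T-1$}
\STATE draw $s_k$ uniformly from $[0,1]$
\STATE $x^{k+1}=x^k-\lambda_kg^k$, where $\lambda_k=s_k\delta_k/\n{g^k}^2$
\STATE $g^{k+1}=\nabla f(x^{k+1})$, \ $a_k=\Bigl[\frac12-\frac{\lr{g^{k+1},g^k}}{\n{g^k}^2}\Bigr]_+$
\STATE $\delta_{k+1}=\min\Bigl\{\delta_0+\beta S(0,k+1),\ \theta\min\limits_{0\le p\le k}\frac{S(p,k+1)}{W(p,k+1)}\Bigr\}$
\ENDFOR
\STATE \textbf{Output:} the iterate with the smallest $\n{g^k}$
\end{algorithmic}
\end{algorithm}

Thus $\delta_k$ is the largest number that obeys two rules:
\begin{align}
\delta_k&\le\delta_0+\beta S(0,k),\label{eq:r1}\\
\delta_k\,W(p,k)&\le\theta S(p,k)\qquad\text{for all }p\le k.\label{eq:r2}
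\end{align}
They play the same roles as the two terms of~\eqref{eq:adgd}. The first limits growth. To read the second, let $\hat L_k=\lr{g^{k+1}-g^k,x^{k+1}-x^k}/\n{x^{k+1}-x^k}^2$ be the observed curvature. Then $a_k=[\lambda_k\hat L_k-\frac12]_+$ measures how much the step violated $\lambda_k\hat L_k\le\frac12$, so we call it the \emph{overshoot}. Rule~\eqref{eq:r2} compares overshoot with predicted progress over every stretch of the past that ends now. After a short difficult stretch the step recovers quickly, and after a long one it recovers slowly.

The minimum over $p$ involves only scalars. It is given by the last edge of the lower convex hull of the points $(S(0,p),W(0,p))$, which can be maintained in constant amortized time.

\subsection{Analysis over windows}

Our first tool says that a change of slope is paid for by the measure $\mu$.

\begin{lemma}\label{lem:slope}
Let Assumption~\ref{as} hold and let $\n u=1$. Suppose that $\varphi(r)=f(x+ru)$ maps $[0,\bar r]$ into an interval $J\subset(-\infty,F]$.
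\begin{itemize}
\itemsep0em
\item[(a)] If $\varphi'(0)\le0$, then $\varphi'\le\sqrt{2\mu(J)}$ on $[0,\bar r]$.
\item[(b)] If $0<w<v$, $\varphi'(0)\le-v$ and $\varphi'(\bar r)\ge-w$, then $2\mu(J)\ge v^2-w^2$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\varphi'$ has no zero in $(r_1,r_2)$, a change of variables gives
\[
\tfrac12\,\varphi'|\varphi'|\,\Big|_{r_1}^{r_2}=\int_{r_1}^{r_2}\varphi''|\varphi'|\,dr\le\int_{r_1}^{r_2}L(\varphi)|\varphi'|\,dr\le\mu(J).
\]
For (a), let $\varphi'(r_2)>0$ and let $r_1$ be the last zero of $\varphi'$ before $r_2$. For (b), let $r_1=0$ and let $r_2$ be the first point with $\varphi'=-w$.
\end{proof}

We fix $\e>0$. It costs nothing to allow inexact gradients, so from now on we only require
\begin{equation}\label{eq:err}
\n{g^k-\nabla f(x^k)}\le\e/8,\qquad k=0,\dots,T.
\end{equation}
The variable $s_k$ is independent of everything generated before it, including $g^k$. We write $\E_k$ for the expectation conditional on that past. Let $\tau$ be the first $k<T$ with $\n{g^k}\le\e$, and let $\tau=T$ if there is none. Our goal is to show that $\tau<T$.

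Define
\[
\varphi_k(s)=f\Bigl(x^k-s\frac{\delta_kg^k}{\n{g^k}^2}\Bigr),\qquad c_k(s)=\Bigl[\frac38+\frac{\varphi_k'(s)}{\delta_k}\Bigr]_+ .
\]
For $k<\tau$, the numbers $-\varphi_k'(0)/\delta_k$ and $-\varphi_k'(s_k)/\delta_k$ are within $\frac18$ of $1$ and of $\lr{g^{k+1},g^k}/\n{g^k}^2$, respectively. Hence
\begin{equation}\label{eq:obs}
\varphi_k'(0)\le-\tfrac78\delta_k,\qquad c_k(s_k)\le a_k\le\Bigl[\frac58+\frac{\varphi_k'(s_k)}{\delta_k}\Bigr]_+ .
\end{equation}
For $A\ge1$, call a step $k<\tau$ \emph{$A$-tame} if $\varphi_k'\le(A-\frac58)\delta_k$ on $[0,s_k]$. For such a step, $a_k\le A$ and $c_k\le A$ on $[0,s_k]$. Moreover, $f$ rises by at most $A\delta_k$ along any part of the segment from $x^k$ to $x^{k+1}$.

A \emph{window} is an interval of indices $[p,q)\subset[0,\tau)$. Its \emph{range} is the interval of values that $f$ takes on the polygonal path $x^p,\dots,x^q$. Its \emph{budget} is $b=\mu(\text{range})/\e^2$, and an empty window has budget $0$. If the path lies in $\Omega$, then
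\begin{gather}
\text{all steps of the window are $A$-tame whenever } A\ge\max\{1,\tfrac58+\sqrt{2b}\},\label{eq:tame}\\
W(p,q)>0\quad\Longrightarrow\quad b\ge\tfrac3{16}.\label{eq:unit}
\end{gather}
Indeed, $\varphi_k$ traverses its line with speed $\delta_k/\n{g^k}<\delta_k/\e$, so~\eqref{eq:tame} follows from Lemma~\ref{lem:slope}(a). For~\eqref{eq:unit}, apply~\eqref{eq:obs} and Lemma~\ref{lem:slope}(b) to a step with $a_k>0$, taking $v=\frac78\n{g^k}$ and $w=\frac58\n{g^k}$.

The next lemma takes the place of the descent lemma. A single step may go up, but a window goes down once its predicted decrease is large compared with its largest step. This is the only place where randomness is used.

\begin{lemma}\label{lem:window}
There is an event $\mathcal E$ of probability at least $1-\eta$ on which~\eqref{eq:err} implies the following. Let $1\le A\le T$ and $2^{-T}\delta_0\le\Gamma\le2^T\delta_0$. If all steps of a window $[p,q)$ are $A$-tame and have $\delta_k\le\Gamma$, then
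\begin{equation}\label{eq:window}
f(x^q)\le f(x^p)-\tfrac1{16}S(p,q)+7\Lambda A\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
For each $D=2^i\delta_0$ with an integer $|i|\le2T$, consider two sequences with values in $[0,D]$:
\[
X_k=s_k\min\{\delta_k,D\},\qquad Y_k=\min\{\delta_kc_k(s_k),D\}.
\]
Both are set to $0$ once the method has stopped. Let $Z_k$ be either of them. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E_ke^{-Z_k/D}\le e^{-\E_kZ_k/(2D)}$. Therefore
\[
\exp\Bigl(\frac1D\sum_{p\le k<q}\bigl(\tfrac12\E_kZ_k-Z_k\bigr)\Bigr)
\]
is a nonnegative supermartingale in $q$ that starts from $1$. By Ville's maximal inequality, the probability that it ever exceeds $e^\Lambda$ is at most $e^{-\Lambda}$. There are at most $2T(4T+1)\le10T^2$ choices of $p$, $D$ and the sequence. So, on an event $\mathcal E$ of probability at least $1-\eta$, all of them satisfy
\begin{equation}\label{eq:conc}
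\sum_{p\le k<q}\E_kZ_k\le2\sum_{p\le k<q}Z_k+2\Lambda D\qquad\text{for all }q\le T.
\end{equation}

Now take a window as in the statement, write $S=S(p,q)$, and choose $D\in[A\Gamma,2A\Gamma)$. We have $\varphi_k'\le\delta_k(c_k-\frac38)$ everywhere and $\delta_kc_k\le D$ on $[0,s_k]$. Thus
\[
f(x^{k+1})-f(x^k)\le-\tfrac38s_k\delta_k+\int_0^{s_k}\delta_kc_k(s)\,ds\le-\tfrac38X_k+\E_kY_k .
\]
By~\eqref{eq:conc}, $\sum X_k\ge S/4-\Lambda D$. By~\eqref{eq:conc} and~\eqref{eq:obs}, $\sum\E_kY_k\le2\sum\delta_ka_k+2\Lambda D$. Consequently,
\begin{equation}\label{eq:half}
f(x^q)-f(x^p)\le-\tfrac3{32}S+2\sum_{p\le k<q}\delta_ka_k+5\Lambda A\Gamma .
\end{equation}

It remains to bound the sum. The indices with $W(p,k)<A$ have total overshoot below $2A$, so they contribute at most $2A\Gamma$. For every other index, $z=a_k/W(p,k)$ lies in $[0,1]$, where $z\le\log_2(1+z)$. Rule~\eqref{eq:r2} then gives
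\[
\delta_ka_k\le\theta S\,\frac{a_k}{W(p,k)}\le\theta S\log_2\frac{W(p,k+1)}{W(p,k)} .
\]
Since $W(p,q)\le AT$, these logarithms add up to at most $\log_2T\le\Lambda$. Hence $\sum\delta_ka_k\le2A\Gamma+S/64$. Substituting this into~\eqref{eq:half} and using $\Lambda\ge2$ proves~\eqref{eq:window}.
\end{proof}

The same event serves all windows and all values of $A$. We can therefore apply the lemma to each window with the value of $A$ dictated by its own budget.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, let $\e>0$, and let the gradients be exact or satisfy~\eqref{eq:err}. Suppose that $\delta_0\le\beta(F-f(x^0))$ and
\begin{equation}\label{eq:T}
T\ge10^5\,\ell^2\Lambda^2\Bigl(1+\frac{\cL}{\e^2}\Bigr),\qquad\text{where}\quad \ell=\Bigl\lceil\log_2\max\Bigl\{\frac{\Delta}{\delta_0},\frac{L_{\max}\Delta}{\theta\e^2}\Bigr\}\Bigr\rceil .
\end{equation}
Then, with probability at least $1-\eta$, Algorithm~\ref{alg} produces $\n{g^k}\le\e$ for some $k<T$, and its iterates stay in $\Omega$ until then.
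\end{theorem}

The proof has three parts. The first rule keeps the path in $\Omega$. The second rule, used together with Lemma~\ref{lem:window}, bounds the total overshoot by $\cL/\e^2$ times logarithms. Finally, the total overshoot controls the number of iterations.

\begin{proof}
We argue on the event $\mathcal E$ and put $\bar b=\cL/\e^2$. Condition~\eqref{eq:T} implies $\frac58+\sqrt{2\bar b}\le\sqrt T$, $7\bar b\le T$ and $\ell\le T$. Rule~\eqref{eq:r1} implies $\delta_0+\beta S(0,k)\le(1+\beta)^k\delta_0\le2^k\delta_0$.

\medskip
\noindent\textit{(The path stays in $\Omega$.)}
Suppose that the path $x^0,\dots,x^q$ lies in $\Omega$ for some $q\le\tau$. By~\eqref{eq:tame}, its steps are $\sqrt T$-tame. By~\eqref{eq:r1}, the number $\Gamma=\delta_0+\beta S(0,q)$ bounds $\delta_0,\dots,\delta_q$. Lemma~\ref{lem:window} and the identity $8\Lambda\sqrt T=1/(32\beta)$ give
\begin{equation}\label{eq:stay}
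f(x^q)+\sqrt T\,\Gamma\le f(x^0)-\frac{S(0,q)}{16}+\frac{\Gamma}{32\beta}=f(x^0)-\frac{S(0,q)}{32}+\frac{\delta_0}{32\beta}<F .
\end{equation}
Let $q<\tau$. By Lemma~\ref{lem:slope}(a), along the next segment $f$ is at most $f(x^q)+\sqrt T\,\Gamma$ for as long as the segment remains in $\Omega$. So it never reaches the level $F$. By induction, the whole path up to $x^\tau$ lies in $\Omega$.

Since $f\ge f_*$, inequality~\eqref{eq:stay} also gives $S(0,\tau)\le32\Delta$. Hence $\delta_k\le33\beta\Delta<\Delta$ for $k<\tau$. In the other direction, $\varphi_k''\le L_{\max}\delta_k^2/\e^2$ on $[0,s_k]$, so~\eqref{eq:obs} yields $a_k\le L_{\max}\delta_k/\e^2$. Thus every ratio $S/W$ in the algorithm is at least $\e^2/L_{\max}$, and
\[
\delta_k\ge\delta_{\min}=\min\{\delta_0,\theta\e^2/L_{\max}\}\ge2^{-\ell}\Delta\ge2^{-T}\delta_0 .
\]
Each $\delta_k$ with $k<\tau$ therefore lies in one of the intervals $[2^i\delta_{\min},2^{i+1}\delta_{\min})$, $0\le i<\ell$. We call this interval the \emph{scale} of step $k$.

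\medskip
\noindent\textit{(Total overshoot.)}
We claim that
\begin{equation}\label{eq:total}
W(0,\tau)\le42\,\bar b\,\ell\Lambda .
\end{equation}
Consider a window $[p,q)$ with budget $b$ and $W(p,q)>0$. By~\eqref{eq:unit} we have $b\ge\frac3{16}$, and then $A=7b$ satisfies $\max\{1,\frac58+\sqrt{2b}\}\le A\le T$. So all steps of the window are $A$-tame.

Let $[\Gamma/2,\Gamma)$ be the highest scale that occurs in the window, and let $k$ be a median of the indices of that scale in the window. Let $j$ be the smallest index in $[p,k]$ with $S(j,k)\le2A\Gamma/\theta$. Remove from the window the indices $j-1,\dots,k$. What remains are two \emph{children}, $[p,j-1)$ and $[k+1,q)$, either of which may be empty.

Little overshoot has been removed. Rule~\eqref{eq:r2} gives $W(j,k)\le\theta S(j,k)/\delta_k\le4A$. The other removed indices, at most two, add at most $A$ each. The total is at most $6A=42b$.

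The children have disjoint ranges. To see this, let $y$ lie on the segment of a step $i$ of the left child, and let $z$ lie on the segment of a step $i'$ of the right child. Then $j>p$, and the minimality of $j$ gives
\[
S(i+1,i')\ge S(j-1,k)>2A\Gamma/\theta=128\Lambda A\Gamma .
\]
By tameness and Lemma~\ref{lem:window},
\[
f(z)-f(y)\le f(x^{i'})-f(x^{i+1})+2A\Gamma<(-8\Lambda+7\Lambda+2)A\Gamma\le0 .
\]
Both ranges lie in the range of the parent, so the budgets of the children add up to at most $b$.

Start from $[0,\tau)$ and keep splitting every window with positive overshoot. In each generation the budgets add up to at most $\bar b$, so each generation removes overshoot at most $42\bar b$. A child has at most half as many indices of its parent's highest scale as the parent has. Hence the highest scale drops after at most $1+\log_2T\le\Lambda$ splittings, and at most $\ell\Lambda$ generations are split. This proves~\eqref{eq:total}.

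\medskip
\noindent\textit{(Number of iterations.)}
Write $W=W(0,\tau)$ and fix a scale $[\Gamma,2\Gamma)$. Every index $k<\tau$ of this scale is of at least one of the following three kinds.

\emph{Rule~\eqref{eq:r1} is an equality.} This includes $k=0$. At such an index the nondecreasing quantity $\delta_0+\beta S(0,k)$ lies in $[\Gamma,2\Gamma)$, and it then grows by at least $\beta\Gamma$. There are at most $1+1/\beta$ such indices.

\emph{We have $\delta_{k-1}<\Gamma$.} Between two such indices there is an $i$ with $\delta_{i+1}<\delta_i$. This forces $a_i>\theta$. Indeed, if $a_i\le\theta$, then $\delta_iW(p,i+1)\le\theta S(p,i)+\theta\delta_i=\theta S(p,i+1)$ for all $p\le i$, so the value $\delta_i$ obeys both rules at time $i+1$. There are at most $1+W/\theta$ such indices.

\emph{We have $\delta_{k-1}\ge\Gamma$ and $\delta_kW(p,k)=\theta S(p,k)$ for some $p<k$.} Take the last index $k$ of this kind, together with its $p$. Every index $k'\in(p,k]$ of this kind contributes $\delta_{k'-1}\ge\Gamma$ to $S(p,k)$. So there are at most $S(p,k)/\Gamma\le2W(p,k)/\theta$ of them. Discard them and repeat. The windows $[p,k)$ obtained in this way are disjoint, so there are at most $2W/\theta$ such indices. This is the usual covering argument for a one-sided maximal function.

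Summing over the $\ell$ scales and using~\eqref{eq:total} and~\eqref{eq:T}, we obtain
\[
\tau\le\ell\Bigl(2+\frac1\beta+\frac{3W}{\theta}\Bigr)\le257\,\ell\Lambda\sqrt T+8064\,\ell^2\Lambda^2\bar b\le0.82\,T+0.09\,T<T. \qedhere
\]
\end{proof}

The algorithm does not depend on $\e$, so the theorem can also be read as a rate.

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{as} hold with $\cL>0$, let the gradients be exact, and let $\delta_0\le\beta(F-f(x^0))$. Put
\[
C_T=2\cdot10^5\,\Lambda^2\,\bigl\lceil\log_2\max\{\Delta/\delta_0,\ TL_{\max}\Delta/\cL\}\bigr\rceil^2 .
\]
If $T\ge C_T$, then with probability at least $1-\eta$,
\[
\min_{k<T}\n{\nabla f(x^k)}^2\le\frac{C_T}{T}\int_{f_*}^{F}L(t)\,dt .
\]
\end{corollary}

\begin{proof}
Take $\e^2=C_T\cL/T$. Then $\theta\e^2\ge\cL/T$, so $10^5\ell^2\Lambda^2\le C_T/2$. The right-hand side of~\eqref{eq:T} is therefore at most $(C_T+T)/2\le T$.
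\end{proof}

Neither $F$ nor the profile $L$ is an input, so the bound holds for any admissible choice of them. Choosing $\delta_0$ far too small costs only logarithmic factors. For a constant profile we recover~\eqref{eq:classic} up to logarithms. By~\cite{CDHS20}, the term $\cL/\e^2$ therefore cannot be improved in general.

\subsection{Stochastic gradients}

Suppose that each oracle call returns an independent unbiased estimate of $\nabla f(x)$ with mean squared error at most $\sigma^2$. We use the robust average of Nemirovsky and Yudin~\cite{NY83}. At $x^k$ form
\[
r=\Bigl\lceil8\ln\frac{T+1}{\eta}\Bigr\rceil\quad\text{means of}\quad B=1+\bigl\lceil(48\sigma/\e)^2\bigr\rceil\quad\text{samples each}.
\]
Among the balls that are centered at one of these means and contain more than half of them, take a smallest one. Let $g^k$ be its center.

\begin{corollary}\label{cor:stoch}
Let $f$, $\delta_0$ and $T$ be as in Theorem~\ref{th:main}. With these $g^k$, the output of Algorithm~\ref{alg} has gradient norm at most $9\e/8$ with probability at least $1-2\eta$. Thus, up to logarithmic factors, $(1+\cL/\e^2)(1+\sigma^2/\e^2)$ samples suffice.
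\end{corollary}

\begin{proof}
By Chebyshev's inequality, each mean is within $\e/24$ of $\nabla f(x^k)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-r/8}\le\eta/(T+1)$. In that case the chosen ball has radius at most $\e/12$ and contains one of these accurate means, so $\n{g^k-\nabla f(x^k)}\le\e/8$. Hence~\eqref{eq:err} and $\mathcal E$ hold together with probability at least $1-2\eta$. The proof of Theorem~\ref{th:main} used nothing else.
\end{proof}

\section{Deterministic methods}

We now ask whether a cleverer rule could do without the variables $s_k$. Fix $d\ge1$, $x^0=0$ and $\e=\frac12$. For integers $M,H\ge1$, let $\mathcal F(M,H)$ be the class of functions on $\R^d$ that satisfy Assumption~\ref{as} with
\[
F=f(0)+1,\qquad L_{\max}=4,\qquad \cL\le M,\qquad \Delta\le2^H .
\]
On this class, Theorem~\ref{th:main} with $\delta_0=\beta$ and a fixed $\eta$ has $\ell=H+\cO(\log T)$. So Algorithm~\ref{alg} needs
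\begin{equation}\label{eq:rand}
\cO\bigl(M\,(H+\log M)^2\log^2(2MH)\bigr)
\end{equation}
gradients.

A deterministic gradient-only method may choose each query as an arbitrary function of $M$, $H$ and the gradients seen so far. Restarts and parallel runs are thus allowed. Let $N(M,H)$ be the least $N$ for which some such method, on every $f\in\mathcal F(M,H)$, has a point with $\n{\nabla f}\le\frac12$ among its first $N$ queries.

To defeat such a method cheaply, we have to hide many climbs while bending the graph at only a few heights. Given a finite set $Q\subset\R$, call a continuous piecewise linear function a \emph{zigzag} if
\begin{itemize}
\itemsep0em
\item its slopes lie in $\{-1,0,1\}$, and the slope is $-1$ at every point of $Q$ in its domain;
\item it has finitely many nodes, all of them integers at distance at least $1$ from $Q$.
\end{itemize}

\begin{lemma}\label{lem:zigzag}
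Let $u,m\ge2$ and $N$ be integers with $1\le|Q|\le N<u^m$. Then there is a zigzag $\psi\colon\R\to[-(10N)^{2um},0]$ that takes at most $2^m$ different values at its nodes.
\end{lemma}

\begin{proof}
Let $K=10N$. For $i=0,\dots,m$ we construct a set $P_i\subset Q$ with $|P_i|\le N/u^i$, an integer $1\le R_i\le K^{2ui}$, and a set $V_i\subset[-R_i,0]$ with $0\in V_i$ and $|V_i|\le2^i$. They will have the following property.
\begin{quote}
$(\ast_i)$ Let $[a,b]$ contain no point of $P_i$ and have integer ends at distance at least $R_i$ from $Q$. Then there is a zigzag on $[a,b]$ that vanishes at both ends and has all node values in $V_i$.
\end{quote}
For $i=0$ take $P_0=Q$, $R_0=1$, $V_0=\{0\}$ and the zero function.

Assume $(\ast_i)$. For $D=R_iK^{2t-1}$, $t=1,\dots,u$, the intervals $(D/K,KD]$ are disjoint. Choose $D$ so that at most $|P_i|/u$ gaps between neighboring points of $P_i$ have length in $(D/K,KD]$. Let $P_{i+1}$ be the set of left ends of these gaps, and put
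\[
R_{i+1}=KD,\qquad V_{i+1}=V_i\cup(V_i-D).
\]

Let $[a,b]$ be as in $(\ast_{i+1})$. The gaps between the points of $P_i\cap[a,b]$ are at most $D/K$ or greater than $KD$. So these points form clusters of diameter at most $D/10$, at distance at least $KD$ from each other and from $a$ and $b$. We give each cluster a descent and an ascent of height $D$.

Let $c$ be the leftmost point of a cluster. The interval $[c-D/2,c]$ contains at least $D/2$ integers $e$. For at most $4NR_i\le0.4D$ of them, $e$ or $e+D$ is at distance less than $R_i$ from $Q$. Pick any other $e$ and descend from $0$ to $-D$ on $[e,e+D]$. This descent covers the cluster.

Among the $N+1$ consecutive open intervals of length $3D$ that follow $e+D$, one contains no point of $Q$. Ascend from $-D$ to $0$ on its middle third, whose ends are at distance at least $D\ge R_i$ from $Q$. The ascent ends before $c+(3N+4)D<c+(K-1)D$, hence before $b$ and before the descent of the next cluster.

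The remaining parts of $[a,b]$ contain no point of $P_i$ and have integer ends at distance at least $R_i$ from $Q$. Fill them using $(\ast_i)$, shifting the zigzag down by $D$ on the parts between a descent and its ascent. This proves $(\ast_{i+1})$.

Finally, $P_m$ is empty because $N<u^m$. Apply $(\ast_m)$ to a large interval that contains $Q$, and extend the result by zero.
\end{proof}

\begin{theorem}\label{th:det}
If $u,m\ge2$ are integers with $2^{m+3}\le M$ and $1+2um\log_2(10u^m)\le H$, then
\[
N(M,H)\ge u^m .
\]
For all $M$ and $H$ we have $N(M,H)\le CM^3(2H+2)^{\log_2M+6}$, where $C$ is an absolute constant. In particular, uniformly in $d$,
\[
N(n,n)=n^{(1+o(1))\log_2n}\qquad\text{as }n\to\infty .
\]
\end{theorem}

\begin{proof}
\textit{(Lower bound and asymptotics.)}
We use functions of the first coordinate only, so we may assume that $d=1$. Answer $-1$ to the first $N=u^m-1$ queries of the method, and let $Q$ be the set of these queries. Take $\psi$ from Lemma~\ref{lem:zigzag}, and let $V$ be the set of its node values. Define $f=\psi*\kappa$, where $\kappa(x)=[2-4|x|]_+$ is a probability density supported on $[-\frac12,\frac12]$.

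The nodes are at distance at least $1$ from $Q$, so $f'=-1$ on $Q$. On this $f$ the method therefore makes the same $N$ queries, and all of them fail.

It remains to check that $f\in\mathcal F(M,H)$. We have $f''(x)=\sum_cJ_c\,\kappa(x-c)$, where $J_c\in[-2,2]$ is the jump of $\psi'$ at the node $c$. Thus $f$ is $C^2$ and $f''\le4$. If $f''(x)\ne0$, then $x$ is within $\frac12$ of a node $c$, and $|f(x)-\psi(c)|\le1$. So we can take $L=4$ on $V+[-1,1]$ and $L=0$ elsewhere. This gives $\cL\le8\cdot2^m\le M$. Also $\Delta\le1+(10N)^{2um}\le2^H$.

For $M=H=n$ and large $n$, the values $m=\lfloor\log_2n\rfloor-3$ and $u=\lfloor n/\log_2^4n\rfloor$ are admissible. They give $u^m=n^{(1-o(1))\log_2n}$. The upper bound, which is proved in the appendix, equals $n^{(1+o(1))\log_2n}$.
\end{proof}

On $\mathcal F(n,n)$ the randomized bound~\eqref{eq:rand} is $\cO(n^3\log^2n)$. The gap appears for much smaller $H$ as well. Take $H=\lceil\log_2^4M\rceil$ and $u=m=\lfloor\log_2M\rfloor-3$. Then Algorithm~\ref{alg} needs $\cO(M\log^{10}M)$ gradients, whereas every deterministic gradient-only method needs at least $M^{(1-o(1))\log_2\log_2M}$.

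\section{Perspectives}

Several questions remain open.
\begin{enumerate}
\item \textbf{Logarithms.} We have not optimized the factor $\ell^2\Lambda^2$ or the numerical constants, and we do not know which powers of the logarithms are necessary.
\item \textbf{The budget.} The first rule uses $T$ to keep the path in $\Omega$. Under which extra assumptions can a single run do equally well without knowing $T$?
\item \textbf{Moderate ranges.} Our superpolynomial lower bound uses functions with $\Delta$ superpolynomial in $M$. The exact cost of determinism when $\Delta$ is polynomial in $M$ is not settled here.
\item \textbf{Practice.} We report no experiments. In the neural network experiments of~\cite{MM20}, growth much slower than in~\eqref{eq:adgd} worked best. It would be interesting to learn whether rule~\eqref{eq:r2} finds such a growth rate on its own.
\end{enumerate}

\appendix
\part*{Appendix}
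\section{Missing proof}

We still owe the upper bound in Theorem~\ref{th:det}. Its recursion has the shape of Parys's algorithm for parity games~\cite{Parys19} and of the related universal trees~\cite{CDFJLP19}.

\begin{proof}[Proof of Theorem~\ref{th:det}]
\textit{(Upper bound.)}
A \emph{$\rho$-step} is the move $x^+=x-\rho\nabla f(x)/\n{\nabla f(x)}^2$. We build a fixed sequence of such steps. We assume that $\n{\nabla f}>\frac12$ at the start of each of them and derive a contradiction. Put
\[
m=16M,\qquad A=\sqrt{8M},\qquad K=1+\lceil4m(2A+1)\rceil,\qquad \rho_i=K^{i-1}.
\]

For each integer $1\le j\le16\cL$, mark one level $c$ with $\mu((-\infty,c])=j/16$. There are at most $m$ marks, and an interval without marks has $\mu$-measure at most $\frac1{16}$. The marks are used only in the analysis. A $\rho$-step from a point with $f(x)<F$ has three properties.
\begin{enumerate}
\item[(i)] If $f(x)+A\rho<F$, then $f(x^+)\le f(x)+A\rho$. Indeed, the step is shorter than $2\rho$, and by Lemma~\ref{lem:slope}(a) the slope is at most $\sqrt{2M}$ as long as the segment stays in $\Omega$.
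\item[(ii)] If $J=[f(x)-(A+1)\rho,f(x)]$ contains no mark, then $f(x^+)\le f(x)-\rho/2$. Indeed, by Lemma~\ref{lem:slope}(b), halving the slope inside $J$ would require $\mu(J)\ge\frac3{32}$. So either the slope never halves during the step, or $f$ first reaches the bottom of $J$. In the latter case it then rises by at most $A\rho$, as in (i).
\item[(iii)] If $\rho=\rho_0$, then $f(x^+)\le f(x)-\rho/2$, because the stepsize is less than $4/K\le1/L_{\max}$.
\end{enumerate}

Call a level $t<F$ an \emph{$i$-barrier} if $[t-(2A+1)\rho_i,t]$ contains no mark. A $\rho$-step with $\rho\le\rho_i$ then maps $\{f\le t\}$ into itself: use (i) if $f(x)\le t-A\rho$, and (ii) otherwise. An $i$-barrier is also an $i'$-barrier for $i'<i$. The levels below $F$ that are not $i$-barriers have total length at most $m(2A+1)\rho_i<K^i/4$. Hence every interval of length $K^i/4$ below $F$ contains an $i$-barrier.

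Define sequences of steps $U(i,j)$ as follows. If $i=0$ or $j=0$, then $U(i,j)$ consists of $2K^2$ repetitions of the $\rho_i$-step. Otherwise it is the concatenation
\[
U(i,j)=U(i,\lfloor j/2\rfloor),\ U(i-1,j),\ U(i,\lfloor j/2\rfloor).
\]
We claim the following. \emph{Let $t'\le t$ be $i$-barriers with $t-t'\le K^{i+1}$ and with at most $j$ marks between them. Then $U(i,j)$ maps $\{f\le t\}$ into $\{f\le t'\}$.}

We use induction on $i+j$. If $i=0$ or $j=0$, then by (iii) or (ii) each step lowers $f$ by at least $\rho_i/2$ until $f\le t'$, and after that $f$ stays at most $t'$. Since $K^2\rho_i=K^{i+1}$, there are enough steps.

Let $i,j\ge1$. If there is no mark between $t'$ and $t$, the first block already reaches $\{f\le t'\}$ and the other two preserve this set. Otherwise let $c$ be a median of the marks between $t'$ and $t$. Choose $i$-barriers $t_1\in(c,t]$ and $t_2\in[t',c)$ within $K^i/4$ of $c$. Each of $[t_1,t]$ and $[t',t_2]$ contains at most $\lfloor j/2\rfloor$ marks, and $t_1-t_2\le K^i$. By induction, the three blocks bring $f$ down to $t_1$, $t_2$ and $t'$ in turn. The claim follows.

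The method runs $U(0,m),U(1,m),\dots,U(H,m)$ from $x^0=0$. For each $i$, choose an $i$-barrier $z_i\in[F-K^i/2,F-K^i/4]$. Then $f(0)=F-1\le z_0$, and by the claim $U(i,m)$ maps $\{f\le z_i\}$ into $\{f\le z_{i+1}\}$. At the end,
\[
f\le F-K^{H+1}/4<F-2^H\le f_*,
\]
which is the desired contradiction.

It remains to count the steps. For $j<2^\nu$, induction and Pascal's rule give
\[
|U(i,j)|\le2K^2\,2^\nu\binom{i+\nu}{\nu}\le2K^2(2i+2)^\nu .
\]
For $j=m$ we may take $\nu=\lfloor\log_2M\rfloor+5$. Since $K^2=\cO(M^3)$, summing over $i\le H$ gives the stated bound.
\end{proof}

\end{document}
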